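\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cl{\mathcal{C}}
\def\one{\mathbf{1}}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Pairwise Correlations Capture Label Information up to a Constant:\\ Supervised Graph Summarization for Zero-Field Ising Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervised graph summarization asks for $k$ nodes whose attributed subgraph has maximum mutual information with a class label. Neshatfar, Magner and Yasaei Sekeh showed that optimal transport methods driven by local information can fail at this task, and left open whether more global information can be used efficiently. We study this question when a binary label and binary node attributes are spins of a ferromagnetic Ising model with no external field. The interaction graph, the coupling strengths and the number of hidden spins are arbitrary. We prove that the mutual information between the label and any set of spins equals, up to an absolute constant factor, a capacity computed from pairwise correlations alone. In particular, a linear predictor with nonnegative weights explains a constant fraction of the variance explained by the best predictor. This extends the capacity criterion for Ising reconstruction from trees to all graphs. When the edges of the data graph add no information to the attributes, we obtain a polynomial-time algorithm that uses only empirical correlations and retains a constant fraction of the optimal information. Deterministic rules that examine one node at a time can lose a factor of order $k$. Our constants are very large and have not been optimized.
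\end{abstract}

\section{Introduction}
A graph summary is useful for classification to the extent that it still predicts the class. Neshatfar, Magner and Yasaei Sekeh~\cite{NMS} made this precise by asking for the $k$ nodes whose attributed subgraph has the largest mutual information (MI) with the label. They adapted the optimal transport (OT) compression framework of Garg and Jaakkola~\cite{GJ} to this goal, and showed that parameters set from local information can miss the informative subgraph. They left open whether global information can be brought in at an acceptable computational cost.

The obstacle is dependence among the attributes. If the attributes are independent given the label, then MI is submodular and greedy selection achieves essentially a $1-1/e$ fraction of the optimum~\cite{KG}. Attributes on a graph are seldom independent in this sense, since neighboring nodes tend to agree. The basic model of such agreement is the ferromagnetic Ising model, possibly with hidden spins. For this model, selection guarantees are known for a different objective, the influence of pinning a set of spins~\cite{BKMM,CM}.

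The information that a set of Ising spins carries about one other spin is well understood on trees. The second-moment bound of Kesten and Stigum~\cite{KS} gives the exact reconstruction threshold on regular trees~\cite{BRZ}. Evans, Kenyon, Peres and Schulman~\cite{EKPS} treated general trees, with a lower bound by electrical conductance and an upper bound by maximum flow. Pemantle and Peres~\cite{PP} obtained a capacity criterion that also decides the critical case. These arguments rely on the tree structure. Information-percolation bounds~\cite{AB,PW} allow cycles, but they are upper bounds for synchronization models. To our knowledge, no comparison between information and capacity with an absolute constant was known for ferromagnets on general graphs.

{\bf The goals of this paper:} We address three questions for zero-field ferromagnets.
\begin{itemize}
\item \emph{Which statistics of the data determine the label information of a summary?} The definition of MI involves a joint distribution with exponentially many entries.
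\item \emph{Can a near-optimal summary be found efficiently from samples?} The hidden spins and the couplings are unknown.
\item \emph{How global must the statistics be?} This is the trade-off raised in~\cite{NMS}.
\end{itemize}

{\bf Contributions:} Our main result, Theorem~\ref{thm:main}, states that the label information of any set of spins is within an absolute constant factor of a capacity defined by pairwise correlations. It holds at every temperature, including critical ones. The proof occupies Section~\ref{sec:proof}. It combines random currents with a correlation inequality of Ding, Song and Sun~\cite{DSS}, from which we derive bounds on how capacities change when spins are removed.

In Section~\ref{sec:alg}, we give a constant-factor summarization algorithm for the case in which the node attributes carry the label information. It computes a distribution on the nodes by convex programming and rounds it to $k$ nodes. Its sample size is logarithmic in the number of nodes. In Section~\ref{sec:local}, we show that single-node statistics give no such guarantee.

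\section{Limitations of the results}
We assume binary variables, nonnegative couplings and no external field, so the two classes are equally likely. As in~\cite{NMS}, all graphs share one node set. Theorem~\ref{thm:main} allows edge indicators to be among the spins, but the algorithm does not optimize over informative edges. The constant that we obtain is $2^{260}$. What matters is that it does not depend on the model; it is not a numerical performance guarantee, and we report no experiments.

\section{Problem formulation}
{\bf Supervised graph summarization} An unknown distribution $\D$ generates triples $(G,X,C)$. Here $G$ is a graph on $[n]$, $X$ lists the attributes of the nodes, and $C$ is the label. Given $m$ independent samples and a budget $k$, we seek a set $U$ that nearly attains
\[
\OPT=\max_{U\subseteq[n],\,|U|\le k} I\big((G[U],X[U]);C\big).
\]
Information is measured in nats.

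A \emph{ferromagnet} on a finite set $V$ is a distribution on $\sigma\in\{\pm1\}^V$ of the form
\[
\mu(\sigma)\ \propto\ \exp\Big(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y\Big),\qquad 0\le J_{xy}<\infty .
\]
Pairs with $J_{xy}>0$ are called \emph{bonds}. Paths and components in $V$ refer to bonds, which need not be related to the edges of $G$.

\begin{definition}[Ferromagnetic data]\label{def:data}
The distribution $\D$ is \emph{ferromagnetic with $d$ attributes per node} if the following hold.
\begin{itemize}
\item There are a ferromagnet on some set $V$, a spin $o\in V$, and disjoint sets $A_1,\dots,A_n\subseteq V\setminus\{o\}$ of size at most $d$, such that $C=\sigma_o$ and node $v$ has attributes $\sigma_{A_v}$.
\item For every $U$, the graph $G[U]$ is independent of $C$ given $X[U]$.
\end{itemize}
\end{definition}
The second condition holds if $G$ is fixed, as for a pixel grid. It also holds if, given the spins, the edges are drawn independently with probabilities determined by the attributes of their endpoints.

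{\bf Capacity} Let $R_{xy}=\E[\sigma_x\sigma_y]$ and $g_x=R_{ox}$. The matrix $R$ is positive definite. A \emph{charge} is a vector in $[0,\infty)^V$, and we identify a spin with the unit charge at that spin. Write $\ip{\alpha}{\beta}=\alpha^{\top}R\beta$ and $\|\alpha\|^2=\ip{\alpha}{\alpha}$.

\begin{definition}[Capacity]
The capacity of $A\subseteq V$ seen from a charge $\alpha$ is
\[
\cp(\alpha,A)=\max_{\nu}\big(2\ip{\nu}{\alpha}-\|\nu\|^2\big)=\max_{\nu\neq0}\frac{\ip{\nu}{\alpha}^2}{\|\nu\|^2},
\]
where $\nu$ ranges over charges supported on $A$. The empty set has capacity $0$.
\end{definition}
Thus $\cp(o,A)$ is the variance of the label explained by the best linear predictor with nonnegative weights on $A$. It is the capacity of $A$ for the kernel $R_{xy}/(g_xg_y)$, an analogue of the Martin capacity of a Markov chain~\cite{BPP}.

\begin{theorem}[Information is comparable to capacity]\label{thm:main}
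Let $K=2^{260}$. For every zero-field ferromagnet on a finite set $V$, every $o\in V$ and every $A\subseteq V\setminus\{o\}$,
\begin{equation}\label{eq:main}
\cp(o,A)\ \le\ \E\big[\E(\sigma_o\mid\sigma_A)^2\big]\ \le\ K\cp(o,A).
\end{equation}
Consequently, $\frac12\cp(o,A)\le I(\sigma_o;\sigma_A)\le K\cp(o,A)$.
\end{theorem}
Along any sequence of ferromagnets and observed sets, the information therefore tends to zero if and only if the capacity does. Capacity also satisfies an approximate form of the information monotonicity of~\cite{NMS}: if $\cp(o,A)\ge2K\cp(o,B)$, then $A$ is at least as informative as $B$.

\section{Label information via capacity}\label{sec:proof}
We first bound the information by the probability that a random cluster joins $o$ to $A$. Most of the work goes into bounding this probability by the capacity. On trees, the second step is a theorem of Lyons~\cite{Lyons} on independent percolation.

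\subsection{Preliminaries: correlation inequalities and currents}
For $\Lambda\subseteq V$, a subscript $\Lambda$ refers to the ferromagnet on $\Lambda$ with the same couplings. We extend $R_\Lambda$ by zero outside $\Lambda\times\Lambda$ and write $g^\Lambda=R_\Lambda o$. In that model, sets and charges are restricted to $\Lambda$.

{\bf Correlation inequalities} By the Griffiths inequalities~\cite{KeS}, each $R_{xy}$ is nonnegative and nondecreasing in every coupling, $R_{xy}\ge\tanh J_{xy}$, and $R_{xz}\ge R_{xy}R_{yz}$.

Ding, Song and Sun~\cite[Corollary 1.3]{DSS} proved the following. If $\mu$ is reweighted by $\exp(\sum_xh_x\sigma_x)$, for any $h\in\mathbb{R}^V$, then the covariance of $\sigma_a$ and $\sigma_b$ is at most $R_{ab}$. Take $h=tu$ with $u\in\mathbb{R}^V$. The second derivative of the covariance at $t=0$ is then nonpositive. This derivative is the fourth cumulant
\[
\E[\sigma_a\sigma_b(u\cdot\sigma)^2]-R_{ab}\,u^\top Ru-2(Ru)_a(Ru)_b .
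\]
Its first two terms form the derivative of $u^\top Ru$ in $J_{ab}$. Hence
\begin{equation}\label{eq:dss}
\frac{\partial}{\partial J_{ab}}\,u^\top Ru\ \le\ 2(Ru)_a(Ru)_b\qquad\text{for all }u\in\mathbb{R}^V .
\end{equation}
It is essential below that $u$ may have entries of both signs.

{\bf Subdivision} Call a ferromagnet \emph{subdivided} if every bond has $\tanh J_{xy}\ge\frac12$. A bond with $\tanh J_{xy}=\theta$ can be replaced by a path of $\ell$ bonds with $\tanh J=\theta^{1/\ell}$, and this leaves the law of the original spins unchanged. So it suffices to prove Theorem~\ref{thm:main} for subdivided ferromagnets. In these, $(R\alpha)_x\ge\frac12(R\alpha)_y$ for every bond $xy$ and charge $\alpha$. Therefore
\begin{equation}\label{eq:step}
\text{a ratio }R\alpha/R\beta\text{ changes by a factor of at most $4$ along a bond.}
\end{equation}
This remains true for those bonds if couplings are increased.

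{\bf Equilibrium charges} The maximizer $\nu$ of $2\ip{\nu}{\alpha}-\|\nu\|^2$ over charges on $A$ is unique. We call it the \emph{equilibrium charge} of $(\alpha,A)$. The optimality conditions are
\begin{equation}\label{eq:kkt}
R\nu\ge R\alpha\text{ on }A,\qquad R\nu=R\alpha\text{ on }\supp\nu,\qquad \cp(\alpha,A)=\ip{\nu}{\alpha}=\|\nu\|^2 .
\end{equation}
From the definition, $\cp(\alpha,A)\le\|\alpha\|^2$, and $\sqrt{\cp(\alpha,A)}$ is subadditive in $\alpha$. Since $R$ has nonnegative entries, $\cp(\alpha,A\cup B)\le\cp(\alpha,A)+\cp(\alpha,B)$. We also use
\[
r(A,B)=\max\Big\{\frac{\ip{\xi}{\zeta}}{\|\xi\|\,\|\zeta\|}:\ \xi,\zeta\text{ nonzero charges on }A,B\text{ respectively}\Big\},
\]
with $r=0$ if a set is empty. Thus $\cp(o,B)=r(\{o\},B)^2$, and $\cp(\alpha,B)\le r(A,B)^2\|\alpha\|^2$ for every charge $\alpha$ on $A$.

{\bf Random currents} A \emph{current} $\mathbf n$ assigns a nonnegative integer to each bond. Its weight is $w(\mathbf n)=\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$, and $\partial\mathbf n$ is its set of odd-degree spins. Let $Z$ be the total weight of currents with $\partial\mathbf n=\emptyset$. Expanding the exponential in $\mu$ shows that the currents with $\partial \mathbf n=\{x\}\triangle\{y\}$ have total weight $ZR_{xy}$.

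For a pair $(\mathbf n_1,\mathbf n_2)$, write $x\leftrightarrow y$ if $x$ and $y$ are joined by bonds with $\mathbf n_1+\mathbf n_2>0$. Let $\cl(x)$ be the cluster of $x$. The \emph{switching lemma}~\cite{GHS}, \cite[Lemma 3.3]{ADC} says that, for every bounded $F$, the sum
\[
\sum_{\partial\mathbf n_1=B_1,\ \partial\mathbf n_2=B_2}w(\mathbf n_1)w(\mathbf n_2)F(\mathbf n_1+\mathbf n_2)\,\one[x\leftrightarrow y]
\]
is unchanged if both $B_i$ are replaced by $B_i\triangle\{x\}\triangle\{y\}$.

Let $Q^{xy}$ give mass $Z^{-2}w(\mathbf n_1)w(\mathbf n_2)$ to each pair with $\partial\mathbf n_1=\{x\}\triangle\{y\}$ and $\partial\mathbf n_2=\emptyset$. Its total mass is $R_{xy}$. For $x=y$ it is a probability measure $\P$, the \emph{double random current}. Switching gives
\begin{equation}\label{eq:one}
Q^{xy}(x\leftrightarrow z)=R_{xz}R_{zy}.
\end{equation}
Weights factor across the boundary of a cluster. So if $x,y\notin S$, then on the event $\cl(z)=S$ the measure $Q^{xy}$ induces $\P(\cl(z)=S)\,Q^{xy}_{V\setminus S}$ on the remaining bonds. Likewise, under $\P$ and given $\cl(z)=S$, the remaining currents have law $\P_{V\setminus S}$. Summing over $S$ and using~\eqref{eq:one}, we get
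\begin{equation}\label{eq:remove}
\E\big[(R_{V\setminus\cl(z)})_{xy}\big]=R_{xy}-R_{xz}R_{zy},
\end{equation}
where the expectation is under $\P$.

The next lemma is in the spirit of the information-percolation bounds of~\cite{AB,PW}.

\begin{lemma}[Percolation bound]\label{lem:perc}
If $o\notin A$, then $\E[\E(\sigma_o\mid\sigma_A)^2]\le\P(o\leftrightarrow A)$.
\end{lemma}
{\it Proof:} Fix $s\in\{\pm1\}^A$ and let $f(s)=\E(\sigma_o\mid\sigma_A=s)$. Put $s^{\mathbf n}=\prod_{x\in\partial\mathbf n\cap A}s_x$. For $\Lambda\supseteq A$, let $Z_\Lambda(s)$ be the sum of $w(\mathbf n)s^{\mathbf n}$ over currents on $\Lambda$ with $\partial\mathbf n\subseteq A$. The expansion of $\mu$ gives
\[
\mu_\Lambda(\sigma_A=s)=2^{-|A|}\frac{Z_\Lambda(s)}{Z_\Lambda},\qquad Z_V(s)f(s)=\sum_{\partial\mathbf n\setminus A=\{o\}}w(\mathbf n)s^{\mathbf n}.
\]
Square the second identity. In every resulting pair, $o$ is connected to $A$, and the sign $s^{\mathbf n_1}s^{\mathbf n_2}$ depends only on $\mathbf n_1+\mathbf n_2$. Switch between $o$ and the first spin of $A\cap\cl(o)$ in a fixed order. This identifies $Z_V(s)^2f(s)^2$ with the part of $Z_V(s)^2$ in which $o\leftrightarrow A$. Decomposing the other part according to $\cl(o)$ gives
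\[
1-f(s)^2=\sum_{S\ni o,\ S\cap A=\emptyset}\P(\cl(o)=S)\left(\frac{\mu_{V\setminus S}(\sigma_A=s)}{\mu(\sigma_A=s)}\right)^2 .
\]
Each ratio has mean $1$ under $\mu$, so its square has mean at least $1$. \qed

\begin{lemma}[Domination]\label{lem:dom}
Let $\alpha,\nu,\pi$ be charges.
\begin{itemize}
\item[(a)] If $R\nu\le R\alpha$ on $\supp\nu$, then $R\nu\le2R\alpha$ on $V$.
\item[(b)] If $R\pi\ge R\alpha$ on $A$, then $\cp(\alpha,A)\le2\ip{\pi}{\alpha}$.
\end{itemize}
\end{lemma}
{\it Proof:} We first recall a bound from the appendix of~\cite{ADC}. With $R'=R_{V\setminus\cl(z)}$, we have
\[
Q^{vx}\big(y\in\cl(x),\,z\notin\cl(x)\big)=\E[R'_{vy}R'_{yx}].
\]
Expand $(R_{vy}-R'_{vy})(R_{yx}-R'_{yx})\ge0$ and use \eqref{eq:one} and~\eqref{eq:remove}. This gives
\[
Q^{vx}\big(y,z\in\cl(x)\big)\le R_{vz}R_{zy}R_{yx}+R_{vy}R_{yz}R_{zx}.
\]
Fix $x$, and put $Q=\sum_v\alpha_vQ^{vx}$ and $W=\sum_{y\in\cl(x)\cap\supp\nu}\nu_y/(R\alpha)_y$. Then $Q(1)=(R\alpha)_x$, $Q(W)=(R\nu)_x$, and
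\[
Q(W^2)\le2\sum_{y\in\supp\nu}\nu_y\frac{(R\nu)_y}{(R\alpha)_y}R_{yx}\le2(R\nu)_x .
\]
The inequality $Q(W)^2\le Q(1)Q(W^2)$ proves (a). For (b), let $\nu$ be the equilibrium charge of $(\alpha,A)$. By (a), $\ip{\nu}{\alpha}\le\ip{\nu}{\pi}\le2\ip{\alpha}{\pi}$. \qed

\begin{lemma}[Distant level sets are weakly correlated]\label{lem:level}
Let $\alpha,\beta$ be charges and $a,b>0$. Suppose that $R\alpha>0$ and $R\beta\le aR\alpha$ on $A$, and that $R\beta>0$ and $R\alpha\le bR\beta$ on $B$. Then $r(A,B)^2\le4ab$.
\end{lemma}
{\it Proof:} Let $\xi,\zeta$ be charges of norm $1$ attaining $r=r(A,B)$. By stationarity, $R\zeta=rR\xi$ on $\supp\xi$, and $R\xi=rR\zeta$ on $\supp\zeta$. Let $p$ be the maximum of $R\xi/R\alpha$ on $\supp\xi$, and $q$ the maximum of $R\zeta/R\beta$ on $\supp\zeta$. Lemma~\ref{lem:dom}(a) gives $R\xi\le2pR\alpha$ and $R\zeta\le2qR\beta$ everywhere. On $\supp\xi$ we get $rR\xi\le2qaR\alpha$, so $rp\le2qa$. Symmetrically, $rq\le2pb$. Multiplying the two inequalities completes the proof. \qed

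\subsection{The effect of removing spins}
The two lemmas in this subsection lower couplings in an order for which~\eqref{eq:dss} has a favorable sign.

\begin{lemma}[Deletion]\label{lem:del}
For all $S\subseteq V$ and all charges $\alpha,\beta$,
\begin{align}
\|\alpha\|^2-\|\alpha\|_{V\setminus S}^2&\le\cp(\alpha,S),\label{eq:del1}\\
\ip{\alpha}{\beta}-\ip{\alpha}{\beta}_{V\setminus S}&\le2\sqrt{\cp(\alpha,S)\cp(\beta,S)}.\label{eq:del2}
\end{align}
In particular, if every path from $A$ to $B$ meets $S$, then $r(A,B)\le2\,r(A,S)\,r(S,B)$.
\end{lemma}
{\it Proof:} Let $F(J)=\|\alpha\|^2-\cp(\alpha,S)=\min_\nu\|\alpha-\nu\|^2$, where $\nu$ ranges over charges on $S$. The minimizer is unique and continuous in $J$. So the derivative of $F$ may be computed with $\nu$ held fixed.

Consider all couplings $0\le J'\le J$ that agree with $J$ on bonds not touching $S$. Among those that maximize $F$, choose one with the smallest sum. Let $R'$ be its correlation matrix and $\nu$ its minimizer.

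Suppose that $\nu_b>0$ and $J'_{ab}>0$. For all couplings near $J'$, the minimizer still charges $b$, so $R(\alpha-\nu)$ vanishes at $b$. By~\eqref{eq:dss} with $u=\alpha-\nu$, lowering $J'_{ab}$ slightly does not decrease $F$. This contradicts the choice of $J'$. Hence every spin in $\supp\nu$ is isolated under $J'$.

If $b\in S$ is not isolated, then $(R'\alpha)_b\le(R'\nu)_b=0$, so $\alpha$ vanishes on the component of $b$. Every component charged by $\alpha$ is therefore either an isolated spin of $S$ or disjoint from $S$. Using the restriction of $\alpha$ to $S$ as a test charge gives $F(J)\le F(J')\le\|\alpha\|^2_{V\setminus S}$, which is~\eqref{eq:del1}.

The matrix $R-R_{V\setminus S}$ has nonnegative entries. Applying~\eqref{eq:del1} to $\alpha+\lambda\beta$ with $\lambda>0$ thus gives
\[
2\lambda\big(\ip{\alpha}{\beta}-\ip{\alpha}{\beta}_{V\setminus S}\big)\le\big(\sqrt{\cp(\alpha,S)}+\lambda\sqrt{\cp(\beta,S)}\big)^2 .
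\]
Optimizing $\lambda$ proves~\eqref{eq:del2}. The last claim follows because $\ip{\alpha}{\beta}_{V\setminus S}=0$ for charges on $A$ and $B$. \qed

\begin{lemma}[Approximate monotonicity]\label{lem:mono}
Let $M=2^{28}$. In a subdivided ferromagnet, $r_\Lambda(A,B)^2\le M\,r(A,B)^2$ for all $A,B,\Lambda\subseteq V$.
\end{lemma}
{\it Proof:} Write $r=r(A,B)$. The claim is immediate if $r=0$ or $r\ge2^{-9}$. Otherwise put $t=1/(8r)>64$. Fix charges $\xi',\zeta'$ on $A\cap\Lambda$ and $B\cap\Lambda$ with $\ip{\xi'}{\zeta'}_\Lambda>0$. Define probability vectors
\[
p_y=\frac{\xi'_y(R_\Lambda\zeta')_y}{\ip{\xi'}{\zeta'}_\Lambda},\qquad q_y=\frac{\zeta'_y(R_\Lambda\xi')_y}{\ip{\xi'}{\zeta'}_\Lambda}.
\]
There is a charge $\xi$ on $A$ with $\xi_y(R\xi)_y=p_y$ for all $y$. To obtain it, minimize $\frac12\|\xi\|^2-\sum_yp_y\log\xi_y$ over charges with support $\supp p$. Choose $\zeta$ from $q$ in the same way. Then $\|\xi\|=\|\zeta\|=1$ and $\ip{\xi}{\zeta}\le r$.

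\emph{An intermediate model.} Let $J^\Lambda$ equal $J$ inside $\Lambda$ and $0$ elsewhere. With $\xi,\zeta$ fixed, minimize
\[
\Phi=2t\ip{\xi}{\zeta}-\|\xi\|^2-\|\zeta\|^2
\]
over couplings between $J^\Lambda$ and $J$. Let $J_*$ be a minimizer with the smallest sum, and mark its quantities with a star. Put $Y=R_*\xi/R_*\zeta\in[0,\infty]$. We ignore components of $J_*$ that carry neither charge. Define
\[
H=\{Y\ge t\},\qquad L=\{Y\le1/t\}.
\]

We claim that $J_*=J^\Lambda$ on every pair $ab$ with $1/t<Y_a<t$. This condition on $Y_a$ persists for couplings near $J_*$. At any such couplings, apply~\eqref{eq:dss} to $u=\xi-Y_a\zeta$, for which $(Ru)_a=0$. Writing $\partial=\partial/\partial J_{ab}$, we get
\[
2\,\partial\ip{\xi}{\zeta}\ \ge\ Y_a^{-1}\,\partial\|\xi\|^2+Y_a\,\partial\|\zeta\|^2\ \ge\ t^{-1}\big(\partial\|\xi\|^2+\partial\|\zeta\|^2\big).
\]
So $\partial\Phi\ge0$ near $J_*$, and the claim follows from the choice of $J_*$.

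Since $\Phi(J_*)\le\Phi(J)$, we have $(1-\|\xi\|_*^2)+(1-\|\zeta\|_*^2)\le2tr$. Since $R_*\le R$ entrywise,
\[
p(V\setminus H)\le(1-\|\xi\|_*^2)+\sum_{y\notin H}\xi_y(R_*\xi)_y\le(1-\|\xi\|_*^2)+tr .
\]
The symmetric bound holds for $q(V\setminus L)$. Hence
\begin{equation}\label{eq:mass}
p(V\setminus H)+q(V\setminus L)\le4tr=\tfrac12 .
\end{equation}

\emph{Passing to $\Lambda$.} Let $S_1=\{t/64\le Y\le t/16\}$ and $S_2=\{16/t\le Y\le64/t\}$. Lemma~\ref{lem:level} gives
\[
r_*(S_i,H)^2\le\tfrac14,\qquad r_*(S_i,L)^2\le\tfrac14,\qquad r_*(S_1,S_2)\le128/t .
\]
By~\eqref{eq:del1}, deleting $H\cup L$ from the starred model leaves any charge $\alpha$ on $S_i$ at least half of its squared norm. By the claim, the remaining couplings are those of $J^\Lambda$. Thus $\|\alpha\|_\Lambda^2\ge\frac12\|\alpha\|_*^2$ for charges on $S_i\cap\Lambda$. Also $R_\Lambda\le R_*$ entrywise, so $r_\Lambda(S_1,S_2)\le256/t$.

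By~\eqref{eq:step}, every path in $\Lambda$ from $H$ to $L$ meets $S_1$, and every path in $\Lambda$ from $S_1$ to $L$ meets $S_2$. Two applications of Lemma~\ref{lem:del} give $r_\Lambda(H,L)\le1024/t=2^{13}r$.

Finally, restrict $\xi'$ to $H$ and $\zeta'$ to $L$. This does not increase their norms, and by~\eqref{eq:mass} it keeps at least half of $\ip{\xi'}{\zeta'}_\Lambda$. Therefore $\ip{\xi'}{\zeta'}_\Lambda\le2^{14}r\,\|\xi'\|_\Lambda\|\zeta'\|_\Lambda$. \qed

\subsection{Bounding the connection probability}
\begin{proposition}[Connection probability]\label{prop:hit}
In every subdivided ferromagnet, $\P(o\leftrightarrow A)\le K\cp(o,A)$ whenever $o\notin A$.
\end{proposition}

The idea is to remove random clusters until the capacity has dropped. Each round cuts the current equilibrium charge off from $o$. It uses clusters of spins only weakly correlated with that charge, so the charge is likely to keep its correlation with an intermediate level set. If the capacity survives many rounds, we have collected many nearly uncorrelated charges. Restoring the spins near $o$ then reconnects all of them at once, and produces more capacity than Lemma~\ref{lem:mono} allows.

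\medskip
{\it Proof:} Fix the constants
\[
\varepsilon=\frac1{8M},\qquad s=\frac1{2^{25}M^2},\qquad N=2^{25}M^2,\qquad\tau=\frac{s}{2^{11}M^2}.
\]
They satisfy $6NM/\tau=6\cdot2^{61}M^7\le K$.

We use induction on $|V|$. Both sides depend only on the component of $o$, so assume that $V$ is connected and $A\ne\emptyset$. Write $c(\Lambda)=\cp_\Lambda(o,A)$ and $c=c(V)>0$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:Mc}
c(\Lambda)\le Mc\qquad\text{for all }\Lambda\subseteq V .
\end{equation}
If $3NMc\ge\tau$, then $Kc\ge1$ and we are done. So assume $3NMc<\tau$.

Let $\nu$ be the equilibrium charge of $(o,A)$. Put $L=\{R\nu\le\varepsilon g\}$ and $H=V\setminus L$. Since $(R\nu)_o=c$, we have $o\in L$. Lemma~\ref{lem:level} gives $r(A,L)^2\le4\varepsilon$. Lemma~\ref{lem:dom}(b) with $\pi=\nu/\varepsilon$ gives $\cp(o,H)\le2c/\varepsilon$. By Lemma~\ref{lem:mono}, for all $\Lambda$,
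\begin{equation}\label{eq:LH}
r_\Lambda(A,L)^2\le\tfrac12,\qquad\cp_\Lambda(o,H)\le16M^2c .
\end{equation}

{\bf Step 1: a pair of charges.} Suppose $c(\Lambda)\ge c/4$, and let $\xi$ be the equilibrium charge of $(o,A)$ in $\Lambda$. We construct a charge $\zeta$ with
\begin{gather}
\ip{o}{\xi+\zeta}_\Lambda\le3Mc,\qquad\ip{\xi}{\zeta}_\Lambda\ge sc/64,\label{eq:pair}\\
\ip{o}{\xi}_{\Lambda'\cup L}\ge\frac{\ip{\xi}{\zeta}_{\Lambda'}}{16s}\qquad\text{for every }\Lambda'\subseteq\Lambda.\label{eq:restore}
\end{gather}

Write $c'=c(\Lambda)$, and let $S=\{y: sg^\Lambda_y\le(R_\Lambda\xi)_y<4sg^\Lambda_y\}$. The ratio $R_\Lambda\xi/g^\Lambda$ equals $c'<s$ at $o$, and is at least $1$ at the spins of $A$ in the component of $o$. By~\eqref{eq:step}, every path in $\Lambda$ from $o$ to $A$ meets $S$. Lemma~\ref{lem:dom}(b) gives $\cp_\Lambda(o,S)\le2c'/s$. Then~\eqref{eq:del2}, applied to $o$ and $\xi$, gives $\cp_\Lambda(\xi,S)\ge sc'/8$.

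Let $\eta$ be the equilibrium charge of $(\xi,S)$ in $\Lambda$. Lemma~\ref{lem:dom}(a) gives $\ip{o}{\eta}_\Lambda\le2c'$. By the definition of $S$,
\[
sc'/8\le\ip{\xi}{\eta}_\Lambda=\|\eta\|_\Lambda^2\le8sc' .
\]
Let $\zeta$ be the restriction of $\eta$ to $\{g^{\Lambda\cap L}\ge\frac12g^\Lambda\}$. Apply~\eqref{eq:del2} to the deletion of $H$, and use \eqref{eq:LH} and $c\le4c'$:
\[
\ip{o}{\eta-\zeta}_\Lambda\le2\big(\ip{o}{\eta}_\Lambda-\ip{o}{\eta}_{\Lambda\cap L}\big)\le4\sqrt{16M^2c\cdot8sc'}\le c'/64 .
\]
So $\ip{\xi}{\eta-\zeta}_\Lambda\le sc'/16$, and hence $\ip{\xi}{\zeta}_\Lambda\ge sc'/16$. This proves~\eqref{eq:pair}.

For~\eqref{eq:restore}, put $W=\Lambda'\cup(\Lambda\cap L)$, so that $\Lambda\cap L\subseteq W\subseteq\Lambda$. On $\supp\zeta$,
\[
R_W\zeta\le R_\Lambda\eta=R_\Lambda\xi\le4s\,g^\Lambda\le8s\,g^W .
\]
By Lemma~\ref{lem:dom}(a), $R_W\zeta\le16s\,g^W$ everywhere. Summing against $\xi$ and using $\Lambda'\subseteq W\subseteq\Lambda'\cup L$ gives~\eqref{eq:restore}.

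{\bf Step 2: exploring clusters.} Sample a double random current on $V$. Start with $\Lambda=V$ and the charge $\alpha=0$. For $j=1,\dots,N$, do the following.
\begin{itemize}
\item If $c(\Lambda)<c/4$, stop. This includes the case $o\notin\Lambda$.
\item Otherwise set $\Lambda_j=\Lambda$, take the pair $(\xi_j,\zeta_j)$ from Step 1, and add $\xi_j+\zeta_j$ to $\alpha$.
\item While some $z$ satisfies $\tau g^\Lambda_z\le(R_\Lambda\alpha)_z<4\tau g^\Lambda_z$, take the first such $z$, reveal $\cl(z)$, and remove it from $\Lambda$.
\end{itemize}
Given the history, the currents on $\Lambda$ always have law $\P_\Lambda$. Let $\Omega$ be the final value of $\Lambda$.

By~\eqref{eq:pair}, $(R_\Lambda\alpha)_o\le3NMc<\tau$ at all times. So by~\eqref{eq:step}, at the end of each round,
\begin{equation}\label{eq:end}
R_\Lambda\alpha<\tau g^\Lambda\quad\text{on the component of $o$ in }\Lambda .
\end{equation}
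This fails on $A$ when $\xi_1$ is first added, so at least one cluster is removed and $\Omega\neq V$.

For each removal, put $\Delta=g^\Lambda_z(R_\Lambda\alpha)_z$, evaluated just before it. By~\eqref{eq:remove}, $\Delta$ is the conditional expected decrease of $\ip{o}{\alpha}_\Lambda$. This quantity is nonnegative and increases by at most $3Mc$ per round. Hence $\E\sum\Delta\le3NMc$.

A removal takes $o$ with conditional probability $(g^\Lambda_z)^2\le\Delta/\tau$. Therefore
\begin{equation}\label{eq:cost}
\P(o\notin\Omega)\le3NMc/\tau\le Kc/2 .
\end{equation}
Again by~\eqref{eq:remove}, a removal decreases $\sum_j\ip{\xi_j}{\zeta_j}_\Lambda$, summed over the pairs chosen so far, by
\[
\sum_j(R_\Lambda\xi_j)_z(R_\Lambda\zeta_j)_z\le\tfrac14(R_\Lambda\alpha)_z^2\le\tau\Delta
\]
in conditional expectation. So the total decrease $D=\sum_j(\ip{\xi_j}{\zeta_j}_{\Lambda_j}-\ip{\xi_j}{\zeta_j}_\Omega)\ge0$ has mean at most $3NMc\tau$. By Markov's inequality,
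\begin{equation}\label{eq:markov}
\P\big(D>Nsc/128\big)\le\frac{384M\tau}{s}\le\frac1{4M}.
\end{equation}

{\bf Step 3: restoring $L$.} Suppose that all $N$ pairs are chosen and that $D\le Nsc/128$. Let $\Xi=\sum_j\xi_j$. By \eqref{eq:pair} and~\eqref{eq:restore},
\[
\ip{o}{\Xi}_{\Omega\cup L}\ge\frac1{16s}\Big(\frac{Nsc}{64}-D\Big)\ge\frac{Nc}{2^{11}} .
\]
By~\eqref{eq:kkt}, $\xi_j$ is supported on the component of $o$ in $\Lambda_j$. So~\eqref{eq:end} gives $\sum_{i<j}\ip{\xi_i}{\xi_j}_{\Lambda_j}\le\tau c(\Lambda_j)$, and
\[
\|\Xi\|_\Omega^2\le\sum_j(1+2\tau)\,c(\Lambda_j)\le2NMc .
\]
Now delete $L$ from $\Omega\cup L$. By \eqref{eq:del1} and~\eqref{eq:LH},
\[
\|\Xi\|^2_{\Omega\cup L}\le2\|\Xi\|_{\Omega\setminus L}^2\le4NMc .
\]
Since $\Xi$ is a charge on $A$,
\[
c(\Omega\cup L)\ge\frac{(Nc/2^{11})^2}{4NMc}=2Mc,
\]
which contradicts~\eqref{eq:Mc}.

{\bf Step 4: closing the induction.} By Step 3 and~\eqref{eq:markov}, we have $c(\Omega)<c/4$ except with probability $1/(4M)$. By~\eqref{eq:Mc}, $\E\,c(\Omega)\le c/2$. The induction hypothesis applies to $\Omega$, and with~\eqref{eq:cost} it gives
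\[
\P(o\leftrightarrow A)\le\P(o\notin\Omega)+K\,\E\,c(\Omega)\le Kc .
\]
This completes the proof. \qed

\medskip
{\it Proof of Theorem~\ref{thm:main}:} Let $f=\E(\sigma_o\mid\sigma_A)$. For a charge $\nu$ on $A$, we have $\ip{o}{\nu}=\E[f\,(\nu\cdot\sigma)]\le(\E f^2)^{1/2}\|\nu\|$. This is the lower bound in~\eqref{eq:main}. The upper bound follows by subdividing the bonds and applying Lemma~\ref{lem:perc} and Proposition~\ref{prop:hit}. Finally, $\sigma_o$ is uniform, so
\[
I(\sigma_o;\sigma_A)=\E\sum_{i\ge1}\frac{f^{2i}}{2i(2i-1)},
\]
and this lies between $\frac12\E f^2$ and $\E f^2$. \qed

\section{Graph summarization via capacity}\label{sec:alg}
Theorem~\ref{thm:main} reduces summarization to sparse regression with nonnegative weights. Because all correlations are nonnegative, this problem has a convex relaxation that loses only a constant factor. We round it by Maurey's sampling argument~\cite{Pisier}.

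Let $\widehat R$ be the empirical matrix of second moments of the attributes, and $\hat g$ the empirical vector of their products with the label. Write $|\nu|^2=\nu^\top\widehat R\nu$, and let $\nu^{v}$ be the restriction of $\nu$ to $A_v$. As in the OT method of~\cite{NMS}, Algorithm~\ref{alg} is driven by a distribution $\rho_0$ on the nodes. Here $\rho_0$ is computed from all pairwise correlations jointly, and sampling takes the place of transport.

\begin{algorithm2e}[th]
\caption{Supervised summarization by capacity}\label{alg}
\KwData{Samples $(X_j,C_j)_{j=1}^m$ and a budget $k$}
\KwResult{A set $U\subseteq[n]$ with $|U|\le k$}
Compute $\widehat R$ and $\hat g$\;
Among vectors with entries in $[0,1]$, find $\nu$ attaining at least half the maximum of the concave function $\Psi(\nu)=2\nu\cdot\hat g-|\nu|^2-\frac1k\big(\sum_v|\nu^v|\big)^2$\;
Set $b=\sum_v|\nu^v|$; if $b=0$, return $\emptyset$; otherwise set $\rho_0(v)=|\nu^v|/b$\;
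For $v_1,\dots,v_k$ drawn independently from $\rho_0$, define $\omega=\frac1k\sum_i\nu^{v_i}/\rho_0(v_i)$\;
\For{$i=1$ to $k$}{
Fix $v_i\in\supp\rho_0$ to maximize $\E\big[2\omega\cdot\hat g-|\omega|^2\,\big|\,v_1,\dots,v_i\big]$\;
}
\Return{$\{v_1,\dots,v_k\}$}\;
\end{algorithm2e}

\begin{theorem}[Constant-factor summarization]\label{thm:alg}
There is an absolute constant $K'$ with the following property. Let $\D$ be ferromagnetic with $d$ attributes per node in the sense of Definition~\ref{def:data}, with $\OPT>0$. Let $0<\delta<1$ and
\[
m\ge K'\Big(k^2d^2+\frac{kd}{\OPT}\Big)\log\frac{2nd}{\delta}.
\]
Algorithm~\ref{alg} runs in time polynomial in $n$, $d$ and $m$. With probability at least $1-\delta$, its output satisfies
\[
I\big((G[U],X[U]);C\big)\ge\frac{\OPT}{64K}.
\]
\end{theorem}
{\it Proof:} Put $A(U)=\bigcup_{v\in U}A_v$. The information of $U$ equals $I(\sigma_o;\sigma_{A(U)})$. Let $c$ be the maximum of $\cp(o,A(U))$ over $|U|\le k$, and let $\nu_*$ be a corresponding equilibrium charge. By Theorem~\ref{thm:main}, $c\ge\OPT/K$.

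By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every entry of $\widehat R$ and $\hat g$ has error at most
\[
\min\Big\{\frac1{2kd},\ \frac1{14}\sqrt{\frac{c}{kd}}\Big\}.
\]
Assume this event. A charge $\alpha$ on the attributes of at most $k$ nodes satisfies $(\sum_x\alpha_x)^2\le kd\sum_x\alpha_x^2\le kd\|\alpha\|^2$. Hence
\begin{equation}\label{eq:emp}
\tfrac12\|\alpha\|^2\le|\alpha|^2\le\tfrac32\|\alpha\|^2,\qquad\pm\,\alpha\cdot(\hat g-g)\le\tfrac1{14}\sqrt c\,\|\alpha\| .
\end{equation}

By Cauchy--Schwarz, \eqref{eq:emp} and the nonnegativity of $R$,
\[
\frac1k\Big(\sum_v|\nu_*^v|\Big)^2\le\frac32\sum_v\|\nu_*^v\|^2\le\frac32\,c .
\]
By~\eqref{eq:kkt}, the entries of $\nu_*$ are at most $1$. So $\nu_*/4$ is feasible, and $\Psi(\nu_*/4)\ge(\frac{13}{28}-\frac3{16})c\ge c/4$. The vector found by the algorithm thus has $\Psi(\nu)\ge c/8$.

The random charge $\omega$ has mean $\nu$, and $\E|\omega|^2=(1-\frac1k)|\nu|^2+b^2/k$. Hence $\E[2\omega\cdot\hat g-|\omega|^2]\ge\Psi(\nu)$, and fixing the $v_i$ preserves this inequality. For the final $\omega$, the arithmetic-geometric mean inequality and~\eqref{eq:emp} give
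\[
\omega\cdot\hat g\ge\sqrt{c/8}\;|\omega|\ge\tfrac14\sqrt c\,\|\omega\|,\qquad\text{so}\qquad\ip{o}{\omega}\ge\tfrac5{28}\sqrt c\,\|\omega\| .
\]
Therefore $\cp(o,A(U))\ge c/32$. By Theorem~\ref{thm:main}, the information of $U$ is at least $c/64$.

For the running time, note that if the maximum of $\Psi$ is positive, then some $\hat g_x\ge1/m$, and the maximum is at least $1/(2m^2)$. So it suffices to solve a convex program over a box to inverse-polynomial accuracy. The conditional expectations are explicit quadratic expressions. \qed

\section{Limitations of local statistics}\label{sec:local}
The algorithm cannot dispense with correlations between different nodes, even when the bonds form a tree.

\begin{proposition}[Single-node statistics lose a factor of order $k$]
Let $n\ge2k$ and $d=1$, and fix the graph $G$. Consider a deterministic rule that selects at most $k$ nodes given $G$ and the laws of the pairs $(X_v,C)$. On some ferromagnetic distribution, its output has information at most $16\,\OPT/k$.
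\end{proposition}
{\it Proof:} Let $\theta=1/(4\sqrt k)$. Let $U$ be the output when every $X_v$ is an unbiased sign with correlation $\theta$ with the unbiased label. We build a tree with these marginals. Join a hidden spin $z$ to $o$ with $\tanh J=2\theta$. Join the attributes of $U$ to $z$ with $\tanh J=\frac12$, and all other attributes to $o$ with $\tanh J=\theta$.

By data processing, $U$ has information at most $I(\sigma_o;\sigma_z)\le4\theta^2$. Equal weights show that any $k$ other nodes have capacity at least $k\theta^2/(1+(k-1)\theta^2)\ge k\theta^2/2$. So $\OPT\ge k\theta^2/4$. \qed

\medskip
The ferromagnetic assumption in Theorem~\ref{thm:main} also cannot be weakened to sign symmetry and nonnegative correlations. If $C=X_1X_2X_3$ with independent uniform signs $X_i$, then all correlations between distinct variables vanish. The three attributes have capacity $0$, yet they determine the label.

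\section{Conclusion}
In every zero-field Ising ferromagnet, pairwise correlations determine the information that a set of spins carries about another spin, up to an absolute constant. When the label information lies in the node attributes, this gives a constant-factor summarization algorithm that works from samples and never learns the hidden structure. For this class of data, and up to constants, it answers the question of~\cite{NMS} about global information: single nodes are insufficient, and pairs are enough.

{\bf Looking ahead} - The best constant in Theorem~\ref{thm:main} is open, and we expect it to be far smaller than ours. It would also be useful to identify the right statistics in the presence of external fields or more than two classes, and to treat informative edges algorithmically.

\end{document}
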